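# When can an antiviral raise the viral peak in the host? A sharp threshold in the number of eclipse stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-cell-limited models predict that the viral load can rebound when an antiviral is withdrawn. This work determines when the treated load can exceed the peak that the same patient would have had without treatment. In the model with $m$ exponential eclipse stages, arbitrary rates and no cell regeneration, inhibitors of infection can never raise the peak if and only if $m=0$. Inhibitors of virus production can never raise it if and only if $m\le1$. In the remaining cases, one dose of a sufficiently short-lived drug raises the peak slightly, whenever the reproduction number is large enough and the initial infection is small. For every $m$, no increase occurs if the infection starts in its exponential phase and the drug efficacy never decreases. The peak can grow at most by a factor $3+2\mu/\sigma$, where $\mu$ and $\sigma$ are the mean and standard deviation of the viral generation time. For large $\mu/\sigma$ and small inocula of a spreading infection, on–off inhibition of infection attains this order. In the same regime, the Goldilocks dose of an infection inhibitor, given every $\mu$ days, multiplies the peak by at least a constant times $(\mu/\sigma)^{2/3}$.

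**Keywords:** In-host acute infection model, Eclipse phase, Viral peak, Viral rebound, Impulsive dosing.

## 1. Introduction

Within-host models of acute infection are widely used to compare antiviral schedules. The simplest one, the UIV model, follows uninfected cells, infected cells and free virus. A common refinement adds an eclipse phase, during which an infected cell does not yet produce virus. This phase is represented by one compartment [1] or, to allow a non-exponential duration [2], by a chain of them.

Perez et al. [3] coupled the UIV model with impulsive pharmacokinetics. They identified the *Goldilocks dose*, the fixed dose that drives the uninfected cells to their critical value, and showed that stronger treatments end in a rebound. They also note that a temporary reduction of the infection rate $\beta$ or of the production rate $p$ lowers the area under the viral curve. They add that it will "probably" lower the peak as well, and they regard the two mechanisms as analogous. This suggests a basic question: **can an antiviral make the peak higher than it would have been with no treatment?**

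Earlier work covers special cases and neighbouring questions. Abuin et al. [4] report a smaller peak for the UIV model when the efficacy jumps to a constant value and stays there. Conditions that avoid a rebound, and schedules that account for several objectives, are given in [5,6]. Nanayakkara and Tabuada [7] bound the UIV peak for constant parameters. The UIV model is a rescaled SEIR model, for which Esterhuizen et al. [8] describe the states that respect a prevalence cap under every input. Chikina and Pegden [9] show that the final size of an epidemic need not be monotone between two time-varying transmission rates. Periodic dosing is known to affect the viral growth rate through its phase [10] and through synchronization with the viral life cycle [11]. To our knowledge, it has not been determined which of these models allow the treated peak to exceed the untreated one.

In this work the question is settled for every number $m$ of eclipse stages. The answer does not depend on the rates of the stages:

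| Can the peak be raised? | $m=0$ | $m=1$ | $m\ge2$ |
|---|---|---|---|
| Inhibitor of infection ($\beta$) | no | yes | yes |
| Inhibitor of production ($p$) | no | no | yes |

Here "no" covers all initial states and all schedules. "Yes" is proved for large reproduction numbers, with a single dose of a short-lived drug. Thus the expectation in [3] is correct for the model used there, and the two mechanisms differ exactly in the standard one-stage eclipse model. The case $m=0$ is elementary, and the main work lies in the other columns. We also find the order of the largest possible increase, using the synchronization mechanism of [11].

Section 2 presents the model. Section 3 studies treatments that cannot raise the peak, and Section 4 constructs those that do. Section 5 measures the increase, and Section 6 concludes. Auxiliary results are collected in two appendices.

### 1.1. Notation

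For a function $f$ on $[0,\infty)$ we write $\hat f:=\sup f$. The superscript $0$ marks the untreated solution with the same initial state. Convolution is denoted by $*$, and densities are extended by zero to negative times. The symbol $|\cdot|$ denotes the $\ell^1$ norm of a vector or the Lebesgue measure of a set. Vector inequalities are componentwise, and $e_i$ is the unit vector in the direction of $x_i$.

## 2. Review of the target-cell-limited model with eclipse stages

Let $U$ be the uninfected cells, $E_1,\dots,E_m$ the cells in eclipse, $I$ the productive cells and $V$ the virus. The model is

$$
\begin{aligned}
\dot U&=-a(t)\beta UV, & \dot E_1&=a(t)\beta UV-\gamma_1E_1, & \dot E_i&=\gamma_{i-1}E_{i-1}-\gamma_iE_i,\\
\dot I&=\gamma_mE_m-\delta I, & \dot V&=b(t)pI-cV,
\end{aligned}\tag{2.1}
$$

with positive parameters. For $m=0$ the term $a\beta UV$ enters $I$ directly, which gives the UIV model.

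A **schedule** is a pair of measurable functions $a,b:[0,\infty)\to[0,1]$. The efficacies are $1-a$ and $1-b$. An **infection inhibitor** has $b\equiv1$, and a **production inhibitor** has $a\equiv1$. Under the pharmacokinetics of [3], doses $u$ given at times $t_l$ make the affected factor equal to

$$
\frac1{1+D(t)},\qquad D(t)=u\sum_{t_l\le t}e^{-\delta_D(t-t_l)},\tag{2.2}
$$

where $\delta_D$ is the elimination rate and $u$ is measured in units of $EC_{50}$.

The critical value of $U$ is $U^*=c\delta/(\beta p)$. Put $n=m+2$, $\gamma_{n-1}=\delta$, $\gamma_n=c$ and

$$
S=U/U^*,\qquad x=(E_1,\dots,E_m,I,\delta V/p)/U^*,\qquad v=\gamma_nx_n=\beta V.
$$

Then (2.1) becomes

$$
\begin{aligned}
\dot S&=-aSv, & \dot x_1&=aSv-\gamma_1x_1,\\
\dot x_i&=\gamma_{i-1}x_{i-1}-\gamma_ix_i\quad(1<i<n), & \dot x_n&=b\gamma_{n-1}x_{n-1}-\gamma_nx_n,
\end{aligned}\tag{2.3}
$$

on the invariant set $\mathcal X=\{S>0,\ x\ge0,\ x\ne0\}$. The **reproduction number** is $R:=S(0)$. Without treatment we write $\dot x=A(S)x$. The matrix $A(S)$ is irreducible and has nonnegative off-diagonal entries.

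Let $W=|x|$, and let $j=aSv=-\dot S$ be the incidence. Since $\frac d{dt}(S+W)\le-v$, solutions are bounded and $\int_0^\infty v\le R+W(0)$. Since $j$ is integrable, $x(t)\to0$. Without treatment $\dot W=(S-1)v$, so $W\to0$ forces $S<1$ eventually.

The **generation time** is a sum of independent exponential times with rates $\gamma_1,\dots,\gamma_n$. Its mean, variance and Laplace transform are

$$
\mu=\sum_i\gamma_i^{-1},\qquad \sigma^2=\sum_i\gamma_i^{-2},\qquad \mathcal L(\theta)=\prod_i(1+\theta/\gamma_i)^{-1}.
$$

Its density is $k=k_1*k_2$, where $k_1$ corresponds to the first $n-1$ stages and $k_2(t)=\gamma_ne^{-\gamma_nt}$. Variation of constants gives

$$
v=v_{\rm in}+k*j-k_2*\big((1-b)\gamma_{n-1}x_{n-1}\big).\tag{2.4}
$$

Here $v_{\rm in}$ is the load obtained with $a\equiv0$ and $b\equiv1$. It satisfies $0\le v_{\rm in}\le\gamma_nW(0)$ and $v_{\rm in}\le v^0$.

**Definition 2.1 (Peak safety).** For given rates, a class of drugs is *peak-safe* if $\hat v\le\hat v^0$ for every initial state in $\mathcal X$ and every schedule of that class.

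**Property 2.2 (Reduction to infection inhibitors).** For every initial state and schedule $(a,b)$ there is a schedule $(\tilde a,1)$ whose viral load satisfies $\tilde v\ge v$ at all times.

*Proof.* Solve $\dot{\tilde x}_n=\gamma_{n-1}x_{n-1}-\gamma_n\tilde x_n$ with $\tilde x_n(0)=x_n(0)$. Then $\tilde x_n\ge x_n$, and $\tilde x_n>0$ for $t>0$. The choice $\tilde a=ax_n/\tilde x_n$ leaves $S,x_1,\dots,x_{n-1}$ unchanged. ∎

## 3. Treatments that cannot raise the peak

### 3.1. No eclipse stage

For the UIV model it is enough to use the cumulative viral load as a clock. The same variable serves as a coordinate in [7].

**Theorem 3.1 (Safety for $m=0$).** Let $m=0$. For every initial state, every schedule $(a,b)$ and every level $\ell\ge0$,

$$
\int_{\{v>\ell\}}v\,dt\le\int_{\{v^0>\ell\}}v^0\,dt .
$$

In particular, $\hat v\le\hat v^0$.

*Proof.* By Property 2.2 we may take $b\equiv1$. Then $y=\int_0^tv$ is strictly increasing and $S\ge Re^{-y}$. Hence

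$$
0<W=W(0)+R-S-y\le W(0)+R(1-e^{-y})-y,
$$

with equality in the untreated case. The right-hand side is concave and has one positive zero $y_\infty$. So the untreated clock covers $[0,y_\infty)$, and the treated clock stays in that interval. Moreover,

$$
\frac d{dy}\frac{v^2}2=\dot v=\gamma_1\gamma_2W-(\gamma_1+\gamma_2)v .
$$

As a function of $y$, the difference $v^2-(v^0)^2$ therefore starts at zero and decreases wherever it is positive. Thus $v\le v^0$ at equal values of $y$. The two integrals in the statement are the measures of $\{y:v>\ell\}$ and $\{y:v^0>\ell\}$. ∎

### 3.2. One eclipse stage and production inhibitors

For $m=1$ the sensitivity of the peak to earlier perturbations can oscillate, with the rotation of signs typical of monotone cyclic systems [12]. The next lemma shows that the sensitivity to free virus still never becomes negative, because each downward swing is no larger than the preceding upward one.

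**Lemma 3.2.** Let $m=1$, and let an untreated solution satisfy $\dot v(\hat t)=0$ at some $\hat t>0$. Then $\partial x_3(\hat t)/\partial x_3(0)\ge0$.

*Proof.* The proof has three parts.

***The adjoint system.*** Let $(\lambda_0,\dots,\lambda_3)(\tau)$ be the gradient of $x_3(\hat t)$ with respect to $(S,x_1,x_2,x_3)$ at time $\hat t-\tau$. Its value at $\tau=0$ is $(0,0,0,1)$. Primes denote $d/d\tau$. Put $\psi=S(\lambda_1-\lambda_0)$. Since $S'=Sv$ and $\lambda_0'=v(\lambda_1-\lambda_0)$, the adjoint equations read

$$
\lambda_1'=\gamma_1(\lambda_2-\lambda_1),\quad \lambda_2'=\gamma_2(\lambda_3-\lambda_2),\quad \lambda_3'=\gamma_3(\psi-\lambda_3),\quad \psi'=S\lambda_1'.\tag{3.1}
$$

The scalar product of the adjoint vector with the vector field is constant, and equals $\dot x_3(\hat t)=0$. This gives

$$
x_1\lambda_1'+x_2\lambda_2'+x_3\lambda_3'=0.\tag{3.2}
$$

By continuity it suffices to prove $\lambda_3>0$ on $[0,\hat t)$, where all $x_i$ are positive.

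***The phases.*** The vector $(\lambda_1',\lambda_2',\lambda_3')$ solves a homogeneous linear system and starts at $(0,\gamma_2,-\gamma_3)$, so it never vanishes. By (3.2), it always has a positive and a negative component. At a zero of $\lambda_1'$ we therefore have $\lambda_1''=\gamma_1\lambda_2'\ne0$, and $\lambda_3'$ has the opposite sign.

So $\lambda_1'$ has isolated simple zeros $0=\tau_0<\tau_1<\cdots$. The function $\lambda_1$ increases on the phase $[\tau_i,\tau_{i+1}]$ for even $i$ and decreases for odd $i$. The last phase may be cut short by $\hat t$, in which case the argument below stops there. From

$$
\lambda_3''+\gamma_3\lambda_3'=\gamma_3S\lambda_1'
$$

we obtain the shape of $\lambda_3$:

- On an odd phase, $\lambda_3$ is first increasing and concave, and afterwards decreasing.
- On an even phase, $\lambda_3$ is first decreasing and convex, and afterwards increasing.

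On $[\tau_0,\tau_1]$ we have $\psi\ge0$, hence $\lambda_3\ge e^{-\gamma_3\tau}>0$. By induction, it remains to show that for odd $i$

$$
\lambda_3\ge q:=\lambda_3(\tau_i)\quad\text{on }[\tau_i,\tau_{i+2}].\tag{3.3}
$$

***Comparison of consecutive swings.*** Consider first $[\tau_i,\tau_{i+1}]$. Since $\lambda_2'(\tau_i)<0$, we have $\lambda_2(\tau_i)>q$. While $\lambda_3$ increases, it stays at least $q$, and (3.1) keeps $\lambda_2>q$. Once $\lambda_3$ decreases, (3.2) forces $\lambda_2'>0$, so $\lambda_3>\lambda_2>q$. This proves (3.3) on the odd phase, and gives $\bar q:=\lambda_3(\tau_{i+1})\ge q$. The function $\min(\lambda_3,\bar q)$ is concave on this phase, so $\lambda_3$ lies above its chord.

Now let $G(s)=\int_0^se^{\gamma_1s'+\gamma_2(s-s')}ds'$ and $g=G'$. The function $g$ is positive and increasing, and $g'=(\gamma_1+\gamma_2)g-\gamma_1\gamma_2G$. By (3.1),

$$
\gamma_1\gamma_2\lambda_3=\lambda_1''+(\gamma_1+\gamma_2)\lambda_1'+\gamma_1\gamma_2\lambda_1 .
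$$

With $G$ and $g$ evaluated at $\tau-\tau_l$, it follows that $\big(G\lambda_1+g\lambda_1'/(\gamma_1\gamma_2)\big)'=g\lambda_3$. Hence, for every $l$ and $\tau>\tau_l$,

$$
\frac1{G(\tau-\tau_l)}\int_{\tau_l}^{\tau}g(s-\tau_l)\lambda_3(s)\,ds=\lambda_1(\tau)+\frac{g(\tau-\tau_l)}{\gamma_1\gamma_2G(\tau-\tau_l)}\,\lambda_1'(\tau).\tag{3.4}
$$

The left-hand side is a mean of $\lambda_3$ with an increasing weight. Such a mean is at least the midpoint value for a nondecreasing affine function, and at most the midpoint value for a nonincreasing one.

Take $l=i$ and $\tau=\tau_{i+1}$ in (3.4). Since $\lambda_3$ lies above a nondecreasing chord,

$$
\lambda_1(\tau_{i+1})\ge\frac{q+\bar q}2 .
$$

Next take $l=i+1$, and take $\tau$ in the part of the even phase where $\lambda_3$ decreases. There $\lambda_1'\ge0$, and $\lambda_3$ lies below a nonincreasing chord. So

$$
\lambda_1(\tau_{i+1})\le\frac{\bar q+\lambda_3(\tau)}2 .
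$$

The two inequalities give $\lambda_3(\tau)\ge q$. In the rest of the even phase $\lambda_3$ increases, which proves (3.3). ∎

**Theorem 3.3 (Safety of production inhibitors for $m=1$).** Let $m=1$ and $a\equiv1$. Then $\hat v\le\hat v^0$ for every initial state and every $b$.

*Proof.* For $z\in\mathcal X$, let $\phi_t(z)$ be the untreated flow and $P(z)$ the untreated peak. Clearly $P(\phi_t(z))\le P(z)$.

At some time $t_1$ the untreated solution satisfies $S<1$ and $\gamma_3W<P(z)/2$. These inequalities persist for nearby initial states and at all later times. Near $z$, therefore, $P$ is a maximum over $t\in[0,t_1]$ of a smooth function, so $P$ is locally Lipschitz.

If the peak is attained at $t=0$, then $P(z+he_3)\ge P(z)$ for $h>0$. Otherwise Lemma 3.2 gives $P(z+he_3)\ge P(z)+o(h)$. Hence $P$ is nondecreasing in $x_3$.

Let $z(t)$ be the treated solution. For almost every $t$,

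$$
z(t+h)+h(1-b(t))\gamma_2x_2(t)e_3=\phi_h(z(t))+o(h)\qquad(h\downarrow0).
$$

By monotonicity and the Lipschitz property,

$$
P(z(t+h))\le P(\phi_h(z(t)))+o(h)\le P(z(t))+o(h).
$$

So the locally Lipschitz function $P(z(t))$ is nonincreasing, and $v(t)\le P(z(t))\le P(z(0))$. ∎

**Remark 3.4.** A rebound may be higher than the first treated peak, as in the simulations of [3]. Under the hypotheses of Theorem 3.1 or 3.3 it never exceeds the untreated peak, however the doses are timed, missed or interrupted.

### 3.3. Efficacy that never wanes

We say that an initial state is in the **exponential phase** if $R>1$ and $x(0)$ is a positive eigenvector of $A(R)$. The eigenvalue $r>0$ then solves $R\mathcal L(r)=1$. This is the profile approached by a very small inoculum before target cells become depleted. The next proof relies on the fact that log-concave convolutions preserve the dispersive order [13].

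**Theorem 3.5 (Sustained treatment).** Let $m$ be arbitrary, and let the initial state be in the exponential phase. If $a$ and $b$ are nonincreasing, then $\hat v\le\hat v^0$.

*Proof.* Extend the solution to $t<0$ by $x(t)=e^{rt}x(0)$, $j=Rv$ and $a=b=1$. Put $y(t)=\int_{-\infty}^tv$ and $y_0=y(0)$. Define $\mathcal M_aF(t)=\int_{-\infty}^ta\,dF$ and

$$
H(w)=Rw\quad(w\le y_0),\qquad H(w)=R(y_0+1-e^{y_0-w})\quad(w\ge y_0).
$$

The cumulative incidence is $H(\mathcal M_ay)$, so

$$
y=\mathcal T_{a,b}\,y:=k_2*\mathcal M_b\big(k_1*H(\mathcal M_ay)\big).
$$

Integration by parts shows that $\mathcal M_a$ and $\mathcal M_b$ are $1$-Lipschitz in the supremum norm on each $(-\infty,t]$. The equation is thus of Lipschitz Volterra type. Its Picard iterates converge locally uniformly to $y$, starting from any continuous nondecreasing function equal to $y_0e^{rt}$ for $t\le0$.

***Log-concavity.*** The ratio $wH'(w)/H(w)$ equals $1$ up to $y_0$. Beyond $y_0$ it equals $w/((1+y_0)e^{w-y_0}-1)$, whose derivative has the sign of $(1+y_0)(1-w)e^{w-y_0}-1<0$. So $s\mapsto\ln H(e^s)$ is increasing and concave, and composition with $H$ preserves log-concavity. Iterating $\mathcal T_{1,1}$ from $y_0e^{rt}$ and using (A1) of Appendix 1, we find that $y^0$ and $k_1*H(y^0)$ are log-concave. Both have continuous positive derivatives.

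***Comparison.*** Consider positive continuous nondecreasing functions that vanish at $-\infty$. Write $F\preceq F^0$ if, for every shift $\theta$, the function $F(t)-F^0(t+\theta)$ never passes from a negative to a positive value as $t$ increases. This relation is preserved by pointwise limits and by composing both functions with $H$. By (A3), it is also preserved by convolving both with $k_1$ or $k_2$.

If $F^0$ has a continuous positive derivative, the relation says that $(F^0)^{-1}(F(t))-t$ is well defined and nonincreasing. Equivalently, $F$ is locally Lipschitz and

$$
\dot F\le\Phi(F)\ \text{ a.e.},\qquad \Phi:=\dot F^0\circ(F^0)^{-1}.
$$

If $F^0$ is also log-concave, then $\Phi(w)/w$ is nonincreasing. Since $a$ is nonincreasing, $w=\mathcal M_aF$ satisfies $aF\le w\le F$. Therefore

$$
\dot w\le a\Phi(F)\le w\,\Phi(F)/F\le\Phi(w),
$$

that is, $\mathcal M_aF\preceq F^0$. The same holds for $\mathcal M_b$.

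Consequently $F\preceq y^0$ implies $\mathcal T_{a,b}F\preceq y^0$. Iterating from $y^0$ gives $y\preceq y^0$, and so $v=\dot y\le\sup\dot y^0=\hat v^0$. ∎

## 4. Treatments that raise the peak

### 4.1. A single dose

For large $R$ almost all cells are infected within a short time, and the peak is higher when their infection times are less dispersed. We show that a well-timed dose reduces this dispersion.

**Theorem 4.1 (One dose can raise the peak).** Fix the rates. Consider an infection inhibitor with $m\ge1$, or a production inhibitor with $m\ge2$. There is $R_+$ such that, for every initial state with $R\ge R_+$ and $0<W(0)\le1$, a single dose (2.2) with suitable time, size and elimination rate gives $\hat v>\hat v^0$.

*Proof.* Suppose that the conclusion fails along a sequence of initial states with $R\to\infty$. We reach a contradiction in four steps.

***Rescaling.*** Put $\rho=(R\gamma_1\cdots\gamma_n)^{1/n}$, $\varepsilon_i=\gamma_i/\rho$ and

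$$
s=\rho(t-t_0),\qquad Z=S/R,\qquad X_i=\frac{\rho^{i-1}x_i}{R\gamma_1\cdots\gamma_{i-1}} .
$$

With primes denoting $d/ds$,

$$
\begin{aligned}
Z'&=-aZX_n, & X_1'&=aZX_n-\varepsilon_1X_1,\\
X_i'&=X_{i-1}-\varepsilon_iX_i\quad(1<i<n), & X_n'&=bX_{n-1}-\varepsilon_nX_n.
\end{aligned}\tag{4.1}
$$

Initially $Z=1$ and $|X|=O(1/\rho)$. For the untreated solution and large $\rho$, as long as $Z\ge1/2$ we have $|X|/3\le|X|'\le|X|$, and hence $1-Z\le3|X|$. We can therefore choose $t_0$ as the first time at which $|X|=1/8$. Then $\rho t_0\to\infty$, and

$$
1-Z(s)\le3|X(s)|\le e^{s/3}\qquad(s\le0).\tag{4.2}
$$

Along a subsequence, the untreated solutions converge locally uniformly on $\mathbb R$ to a solution of (4.1) with all $\varepsilon_i=0$. This limit satisfies (4.2) and $X_1=1-Z$. It is nonnegative and nonzero, so all its components are positive.

Fix $s_1\in\mathbb R$, $\omega>0$ and $u\in[0,1]$. Give the dose $u$ at rescaled time $s_1$, with $\delta_D=\omega\rho$. The affected factor is then $1/(1+u\chi)$, where $\chi(s)=e^{-\omega(s-s_1)}\mathbf 1_{s\ge s_1}$. The treated solutions converge to the corresponding treated solution of the limit system.

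For $0\le s\le\rho$ we have $a\ge1/2$ and $X_n(s)\ge e^{-\gamma_n}X_n(0)$. Hence there is $c_1>0$, independent of $u$ and of large $R$, such that

$$
Z(s)\le e^{-c_1s}\qquad(0\le s\le\rho).\tag{4.3}
$$

In the limit, $-dZ$ is thus a probability measure with exponential tails. Denote its variance by $\mathcal V(u)$.

***Expansion of the peak.*** Let $Y_R$ be a random variable whose law is $-dZ$, restricted to $s\le\rho$ and normalized. By (4.2) and (4.3), its moments are bounded and its variance tends to $\mathcal V(u)$. From (2.4), uniformly in $t$,

$$
v(t_0+t)/R=\mathbb E\,k(t-Y_R/\rho)+O(\rho^{-3}).
$$

Indeed, $v_{\rm in}/R=O(\rho^{-n})$ with $n\ge3$, and the restriction costs $O(e^{-c_1\rho})$. The last term of (2.4) occurs only for a production inhibitor. After division by $R$, it is at most a constant times $\rho^{1-n}\int\chi X_{n-1}\,ds$. This integral is bounded, because $X_1\le2$ makes $X_{n-1}$ grow at most polynomially. Since $n\ge4$ in that case, the term is $O(\rho^{-3})$.

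By (A4), $k$ has a unique maximum point $t^*>0$, and $k''(t^*)<0$. The function $t\mapsto\mathbb E\,k(t-(Y_R-\mathbb EY_R)/\rho)$ converges uniformly to $k$, so its maximum points tend to $t^*$. Near $t^*$, Taylor's formula shows that it equals $k(t)+k''(t)\operatorname{Var}(Y_R)/(2\rho^2)+O(\rho^{-3})$. Therefore

$$
\frac{\hat v}R=k(t^*)-\frac{|k''(t^*)|}{2\rho^2}\,\mathcal V(u)+o(\rho^{-2}).\tag{4.4}
$$

It now suffices to find $s_1$ and $\omega$ for which $\frac{d\mathcal V}{du}(0)<0$.

***First variation of the variance.*** From here on, $(Z,X)$ is the untreated limit solution and $\bar s$ is the mean of $-dZ$. Define $\varphi$ by

$$
\varphi(s)=s-\bar s+\int_s^\infty\frac{(s'-s)^{n-1}}{(n-1)!}Z(s')\varphi(s')\,ds' .
$$

For large $s$ this equation is solved by contraction among functions of linear growth. The solution extends to $\mathbb R$ through $(-1)^n\varphi^{(n)}=Z\varphi$. Put

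$$
M_i=(-1)^i\varphi^{(i)},\qquad N_i=(-1)^i(\varphi-s+\bar s)^{(i)} .
$$

Then $M_i'=-M_{i+1}$ and $M_n=Z\varphi$. Also $N_i=M_i$ for $i\ge2$, and every $N_i$ decays exponentially at $+\infty$.

Let $\partial$ denote the derivative in $u$ at $u=0$, and let $w=-\ln Z$, so that $\partial X_1=Z\,\partial w$. The variational equations are

$$
(\partial X_i)'=\partial X_{i-1}\quad(2\le i\le n),\qquad(\partial w)'=\partial X_n,
$$

with one source term. For an infection inhibitor, $-\chi X_n$ is added to $(\partial w)'$, and we set $l=n-1$. For a production inhibitor, $-\chi X_{n-1}$ is added to $(\partial X_n)'$, and we set $l=n-2$. The hypothesis on $m$ says exactly that $l\ge2$.

The variations vanish before $s_1$. By (4.3) and Gronwall's inequality they grow at most polynomially, and the same bounds hold uniformly for $u\in[0,1]$. We may thus differentiate the variance under the integral sign, which gives $\partial\mathcal V=-2\int(s-\bar s)\,\partial X_1\,ds$. A telescoping sum yields

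$$
\Big(\sum_{i=0}^{n-2}N_i\,\partial X_{i+2}+N_{n-1}\,\partial w\Big)'=-(s-\bar s)\,\partial X_1-\chi M_lX_{l+1}.
$$

The bracket vanishes at both ends of the real line, so

$$
\frac{d\mathcal V}{du}(0)=2\int_{s_1}^\infty e^{-\omega(s-s_1)}M_l(s)X_{l+1}(s)\,ds.\tag{4.5}
$$

***The function $M_l$ takes negative values.*** The sum $\sum_{i=0}^{n-1}M_iX_{i+1}$ has zero derivative. As $s\to+\infty$ it equals $s-\bar s-X_2(s)+o(1)$, while $X_2(s)=\int_{-\infty}^s(1-Z)=s-\bar s+o(1)$. Hence

$$
\sum_{i=0}^{n-1}M_iX_{i+1}\equiv0.\tag{4.6}
$$

Suppose that $M_l\ge0$ on $\mathbb R$. Integrating $l-2$ times from $+\infty$ gives $\varphi''=M_2\ge0$. So $\varphi$ is convex and has a limit $L\in[-\infty,\infty]$ as $s\to-\infty$, where $Z\to1$. We use $M_i'=-M_{i+1}$ to exclude each case.

1. If $L<0$, then $M_{n-1},\dots,M_0$ all tend to $-\infty$. This contradicts $M_l\ge0$.
2. If $L>0$, they all tend to $+\infty$. This contradicts (4.6).
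3. If $L=0$, convexity gives $\varphi\ge0$. Then $M_{n-1}=\int_s^\infty Z\varphi$ is bounded below by a positive constant near $-\infty$. This forces $\varphi=M_0\to+\infty$, contradicting $L=0$.

Choose $s_1$ with $M_l(s_1)<0$. For large $\omega$ the integral (4.5) is negative, so $\mathcal V(u)<\mathcal V(0)$ for some small $u>0$. By (4.4), this dose raises the peak for all large $R$ in the subsequence. This is the required contradiction. ∎

**Remark 4.2.** The relative increase produced by this proof is small, of order $R^{-2/n}$. The drug must also be eliminated on the time scale of viral growth. Large increases are obtained in Section 5.

### 4.2. Classification of the peak-safe drugs

The preceding results combine into the main statement.

**Theorem 4.3 (Classification).** Consider system (2.1) with any positive parameters. Then:

1. Infection inhibitors are peak-safe if and only if $m=0$.
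2. Production inhibitors are peak-safe if and only if $m\le1$.

*Proof.* Safety follows from Theorems 3.1 and 3.3. Its failure in the other cases follows from Theorem 4.1. ∎

## 5. Size of the increase

### 5.1. A universal upper bound

**Theorem 5.1 (Upper bound).** For every $m$, all rates, every initial state and every schedule,

$$
\hat v\le\Big(3+\frac{2\mu}\sigma\Big)\hat v^0\le\big(3+2\sqrt{m+2}\big)\,\hat v^0 .
$$

*Proof.* By Property 2.2 we may take $b\equiv1$. Let $h$ be the maximum of the untreated $W$. We claim that $W\le h$ under treatment as well. If $R\le1$, this holds because $W$ is nonincreasing. If $R>1$, use the Lyapunov function $J=S-\ln S+W$ of [3]. It satisfies $\dot J=-(1-a)v\le0$, so $W\le J(0)-1$. The untreated solution attains this value when $S=1$, which proves the claim.

Put $Q=\sum_ix_i\sum_{l\ge i}\gamma_l^{-1}$. Then $0\le Q\le\mu h$ and $\dot Q=\mu j-W$. On every interval $B$, therefore,

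$$
\int_Bj\le h\,(1+|B|/\mu).
$$

The sets $\{k>\ell\}$ are intervals. Integrating the last bound over $0<\ell<\hat k$ and using (A2), we get

$$
k*j\le h(\hat k+1/\mu)\le h(1/\sigma+1/\mu).
$$

Now restart the untreated system at a time when $W=h$. The corresponding $v_{\rm in}$ is bounded by $\hat v^0$, has integral $h$, and has first moment $Q\le\mu h$. A function on $[0,\infty)$ with values in $[0,\hat v^0]$ and integral $h$ has first moment at least $h^2/(2\hat v^0)$. Hence $h\le2\mu\hat v^0$.

By (2.4), $v\le\hat v^0+2(\mu/\sigma+1)\hat v^0$. Finally, $\mu\le\sqrt n\,\sigma$ by the Cauchy–Schwarz inequality. ∎

### 5.2. Resonant dosing

Large increases thus require a large $\mu/\sigma$. This ratio equals $\sqrt{m+2}$ when all the rates $\gamma_i$ coincide.

In the rest of this section we take **$\mu$ as the unit of time** and consider infection inhibitors. As in [3], the infection starts from a small inoculum: $R>1$ and $x(0)=\epsilon e_n$. How small $\epsilon$ must be may depend on all the other data. The following lemma is proved in Appendix 2.

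**Lemma 5.2 (Concentration of the load).** Let $\bar a$ be a $1$-periodic schedule with supremum $a^*$, and let $a-\bar a$ be nonnegative and exponentially decaying. Assume that $Ra^*\ge1+\alpha$ with $\alpha>0$. Assume also that $\bar a\ge(1-d)a^*$ on an interval of length $w\le1$, where $d\ge\sigma^2/w^2$. There are positive $d_0,c_0,C_0$, depending only on $R$ and $\alpha$, such that if $d\le d_0$, then for all small $\epsilon$

$$
\hat v\ge\frac{c_0}{|\Gamma|},\qquad\Gamma:=\{t\in[0,1]:\bar a(t)\ge(1-C_0d)a^*\}.
$$

Suppose that a fixed dose $u$ is given at the times $t_i,t_i+1,t_i+2,\dots$. The schedule (2.2) then approaches the periodic schedule

$$
\bar a(t_i+s)=\Big(1+\frac{ue^{-\delta_Ds}}{1-e^{-\delta_D}}\Big)^{-1}\quad(0\le s<1),\qquad a^*(u)=\Big(1+\frac u{e^{\delta_D}-1}\Big)^{-1}.
$$

Summing the geometric series in (2.2) gives, uniformly in $u$,

$$
0\le a(t)-\bar a(t)\le e^{-\delta_D(t-t_i)}.\tag{5.1}
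$$

**Theorem 5.3 (Resonant amplification).** Fix $R>1$.

1. There are $c_2,L,\sigma_0>0$, depending only on $R$, with the following property. If $\sigma\le\sigma_0$, the $1$-periodic schedule equal to $1$ on $[0,L\sigma]$ and to $0$ on $(L\sigma,1)$ gives $\hat v\ge c_2\sigma^{-1}\hat v^0$ for all small $\epsilon$.
2. Fix $\delta_D$, $t_i$ and a compact set $\mathcal K\subset\{u>0:Ra^*(u)>1\}$. There are $c_3,\sigma_1>0$, depending only on $R,\delta_D,\mathcal K$, with the following property. If $\sigma\le\sigma_1$ and $\epsilon$ is small, every fixed dose $u\in\mathcal K$ gives $\hat v\ge c_3\sigma^{-2/3}\hat v^0$.

In particular, the order $\mu/\sigma$ in Theorem 5.1 cannot be improved.

*Proof.* ***The untreated peak.*** The Perron eigenvalue $r$ of $A(R)$ satisfies $R=1/\mathcal L(r)\ge1+r$. The solution of $\dot x=A(R)x$ starting at $e_n$ aligns with the Perron eigenvector. So at some fixed time $t_1$ it satisfies $A(R)x<Rx$.

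For small $\epsilon$, the untreated nonlinear solution then satisfies $z:=Rx-\dot x\ge0$ at $t_1$. Since $\dot z=A(S)z-\dot Sve_1$ and $\dot S\le0$, we have $z\ge0$ from then on. Thus $\dot v^0\le Rv^0$ for $t\ge t_1$, and

$$
\hat v^0\le O(\epsilon)+R\int_0^\infty v^0\le R^2+O(\epsilon).
$$

***Item 1.*** Apply Lemma 5.2 with $a^*=1$, a fixed $d\le d_0$ such that $C_0d<1$, and $w=L\sigma$ with $L=d^{-1/2}$. Then $|\Gamma|=L\sigma$.

***Item 2.*** Between doses, the slope of $\bar a$ lies between two positive constants that depend only on $\delta_D$ and $\mathcal K$. Use the interval of length $w=\sigma^{2/3}$ that precedes a dose. The hypotheses of Lemma 5.2 hold with $d$ equal to a constant times $\sigma^{2/3}$. The lower bound on the slope gives $|\Gamma|=O(\sigma^{2/3})$. The uniformity in $u$ is verified at the end of Appendix 2. ∎

### 5.3. The Goldilocks dose

Following [3], we call $u$ a **Goldilocks dose** if uninterrupted treatment gives $U(t)\to U^*$, that is, $S_\infty=1$. Here the oscillation of the drug level is kept, whereas [3] replaces it by a constant.

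**Theorem 5.4 (The Goldilocks dose can multiply the peak).** Fix $R>1$, $\delta_D$ and $t_i$, and let the dosing interval equal the mean generation time. There are $c_4,\sigma_2>0$, depending only on $R$ and $\delta_D$, such that the following holds for $\sigma\le\sigma_2$ and all small $\epsilon$. A Goldilocks dose exists, and every Goldilocks dose gives $\hat v\ge c_4\sigma^{-2/3}\hat v^0$.

*Proof.* Integrating (2.3) gives

$$
\int_0^\infty av=\ln(R/S_\infty),\qquad\int_0^\infty v=R-S_\infty+\epsilon.\tag{5.2}
$$

On bounded intervals $v=O(\epsilon)$. By (5.1), therefore, $\int(a-\bar a)v\to0$ as $\epsilon\to0$, uniformly in $u$. So a Goldilocks dose satisfies

$$
\inf\bar a-o(1)\le\frac{\ln R}{R-1}\le a^*(u)+o(1).
$$

Since $1/R<\ln R/(R-1)<1$, for small $\epsilon$ all such doses lie in a compact set $\mathcal K\subset\{u>0:Ra^*(u)>1\}$ that depends only on $R$ and $\delta_D$. Theorem 5.3 gives the bound.

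For existence, note that $S_\infty<1$ at $u=0$. By (5.2), $S_\infty>1$ when $Ra^*(u)<\ln R$ and $\epsilon$ is small. It remains to check that $S_\infty$ is continuous in $u$. The linear periodic system obtained by replacing $aS$ with $\bar aS_\infty$ bounds $x$ from below. Since $x\to0$, its principal Floquet exponent is negative. This persists under small perturbations of the coefficients. Hence the tails $\int_t^\infty v$ are small locally uniformly in $u$, and continuity follows from (5.2). ∎

**Remark 5.5.** The high load occurs during treatment, at a finite time. It is therefore also produced by every sufficiently long finite course with the same dose.

## 6. Conclusions and future works

This work compared treated and untreated viral peaks in the target-cell-limited model with any number of eclipse stages. The main findings are the following.

1. Without an eclipse phase, no schedule raises the peak.
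2. With one eclipse stage, production inhibitors keep this guarantee and infection inhibitors lose it. With two or more stages, both lose it.
3. For an infection that starts in its exponential phase, the peak can increase only if the efficacy decreases at some time.
4. The largest possible amplification is of order $\mu/\sigma$. For small inocula, large $\mu/\sigma$ and resonant dosing, even the Goldilocks dose amplifies the peak by an arbitrarily large factor.

These results do not show that a sizeable increase occurs for any particular virus or drug, since the threshold $R_+$ and the constants in the lower bounds are not explicit. Future work includes computing them for fitted parameters, deciding whether the exponent $2/3$ is optimal, and including an immune response.

## Appendix 1: Properties of the generation time

**(A1)** A convolution of log-concave functions is log-concave [14]. In particular, $k$, $k_1$, $k_2$ and the densities of sums of generation times are log-concave.

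**(A2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is bounded by $1/\sigma$. It gives probability at least $1/e$ to each side of its mean [15, Section 5].

**(A3)** Let $\kappa$ be $k_1$ or $k_2$. If $f$ never passes from a negative to a positive value, then neither does $\kappa*f$, provided it is finite.

This is a case of variation diminishing [16], and the proof is short. The claim is trivial if $f$ has one sign. Otherwise $f\ge0$ before some $s_0$ and $f\le0$ after it. If $\kappa*f(s)<0$, then $s>s_0$. For $t>s$ put $q=\kappa(t-s_0)/\kappa(s-s_0)>0$. By log-concavity, $\kappa(t-\cdot)-q\kappa(s-\cdot)$ is nonpositive before $s_0$ and nonnegative after it. So $\kappa*f(t)\le q\,\kappa*f(s)<0$.

**(A4)** The density $k$ has a unique maximum point $t^*>0$, and $k''(t^*)<0$.

Indeed, on $(0,\infty)$ the function $k'$ solves a constant-coefficient equation of order $n$ with real characteristic roots. By Rolle's theorem, its analytic continuation has at most $n-1$ real zeros, counted with multiplicity. Since $k$ vanishes to order $n-1$ at the origin, $n-2$ of these zeros lie there. So $k'$ has just one positive zero, and it is simple.

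## Appendix 2: Proof of Lemma 5.2

Below, $C$, $c_5$ and $c_6$ are positive constants that depend only on $R$ and $\alpha$, and $d$ is small. Constants implied by $O(\cdot)$ may depend on all the data except $\epsilon$.

***Growth rate.*** Replace $aS$ by $\bar aR$ in the equations for $x$. The resulting periodic linear system has a positive monodromy matrix. By the Perron–Frobenius theorem, it has a positive Floquet solution. Write its viral load as $e^{rt}f(t)$, with $f$ positive and $1$-periodic. Each compartment has a nonzero inflow, so $r>-\min_i\gamma_i$. Therefore

$$
e^{rt}f(t)=R\int_0^\infty k(s)\,\bar a(t-s)\,e^{r(t-s)}f(t-s)\,ds.\tag{A.1}
$$

Let $B$ be the interval of length $w$ in the lemma, and let $B'$ be its closed middle third. Choose $t\in B'$ minimizing $e^{rt}f(t)$ over $B'$. Let $\Sigma_l$ be the centered partial sums of independent generation times, and put $N=\lfloor1/(360d)\rfloor$.

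Consider the event that $\max_{l\le N}|\Sigma_l|\le w/6$ and that $-\Sigma_N$ points from $t$ towards the centre of $B'$ (in either fixed direction if $t$ is the centre). By (A2) and Kolmogorov's inequality, its probability is at least

$$
1/e-36N\sigma^2/w^2\ge1/4 .
$$

On this event, $t-\Sigma_l\in B$ for all $l\le N$, and $t-\Sigma_N\in B'$. Iterating (A.1) $N$ times and using periodicity, we get $e^{rN}\ge\frac14\big(R(1-d)a^*\big)^N$. Hence

$$
e^r\ge Ra^*(1-Cd).\tag{A.2}
$$

In particular, $r\ge\frac12\ln(1+\alpha)$.

***Concentration of $f$.*** Multiply (A.1) by $e^{-rt}$ and integrate over a period. This gives

$$
\int_0^1f=R\,\mathcal L(r)\int_0^1\bar af .
$$

It follows that $1+r\le1/\mathcal L(r)\le R$. Since $\sigma^2\le d$, for $0\le\theta\le2R$ we have

$$
\mathcal L(\theta)\le e^{-\theta+\theta^2\sigma^2/2}\le e^{-\theta}(1+Cd).
$$

Together with (A.2), this yields $\int_0^1\bar af\ge(1-Cd)a^*\int_0^1f$. By Markov's inequality, for a suitable $C_0$,

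$$
\int_\Gamma f\ge\frac12\int_0^1f.\tag{A.3}
$$

The same estimates, with $\theta:=3r/2$, give

$$
Ra^*\mathcal L(\theta)\le e^{-r/2}(1+Cd)\le1-2c_5.\tag{A.4}
$$

***Passage to the nonlinear system.*** Let $v^L$ be the load obtained with the actual schedule $a$ and initial state $\epsilon e_n$, but with $S$ frozen at $R$. By comparison, $\Delta:=v^L-v\ge0$.

The multiplier $e^r$ is simple and dominant, and $a-\bar a$ is integrable. Variation of constants therefore gives

$$
v^L(t)=\epsilon Ke^{rt}\big(f(t)+o(1)\big)\qquad(t\to\infty),\tag{A.5}
$$

where $K$ and the error term do not depend on $\epsilon$. Since $a\ge\bar a$, we have $K>0$.

Put $\Lambda(t)=\int_0^tv^L$, with $\Lambda=0$ for $t<0$. Since $R-S\le R\Lambda$, equation (2.4) gives

$$
\Delta=k*\big(Ra\Delta+(R-S)av\big)\le R\,k*\big(a\Delta+\Lambda\dot\Lambda\big).
$$

By (A.4), $Ra(t)\mathcal L(\theta)\le1-c_5$ after some time independent of $\epsilon$. Before that time, $\Delta=O(\epsilon^2)$. Multiplying by $e^{-\theta s}$ and integrating, we obtain

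$$
c_5\int_0^te^{-\theta s}\Delta\,ds\le O(\epsilon^2)+R\int_0^te^{-\theta s}\Lambda\dot\Lambda\,ds.\tag{A.6}
$$

Fix $\nu>0$ and define $t_\epsilon$ by $\Lambda(t_\epsilon)=\nu$. As $\epsilon\to0$, (A.5) shows that $t_\epsilon\to\infty$ and that $\epsilon e^{rt_\epsilon}$ stays bounded. Hence $\epsilon^2e^{\theta t_\epsilon}\to0$. It also shows that $\Lambda(t_\epsilon-l)\to\nu e^{-rl}$ for each integer $l\ge0$, with a uniform bound $O(e^{-rl})$.

Multiply (A.6) by $e^{\theta t_\epsilon}$ and split the last integral into periods. Since $\theta<2r$, dominated convergence gives

$$
\limsup_{\epsilon\to0}\int_0^{t_\epsilon}\Delta\le C\sum_{l\ge0}e^{\theta(l+1)}\nu^2e^{-2rl}\le C\nu^2 .
$$

Let $\Gamma_\epsilon=(\Gamma+\mathbb Z)\cap[t_\epsilon-1,t_\epsilon]$, a set of measure $|\Gamma|$. By (A.3) and (A.5),

$$
\liminf_{\epsilon\to0}\int_{\Gamma_\epsilon}v^L\ge\tfrac12e^{-r}(1-e^{-r})\,\nu\ge c_6\nu .
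$$

Choose $\nu=c_6/(2C)$. Then $\int_{\Gamma_\epsilon}v\ge c_6\nu/4$ for all small $\epsilon$, which proves the lemma. ∎

For the fixed doses $u\in\mathcal K$ of Theorem 5.3, the monodromy matrices form a compact family of positive matrices, and (5.1) is uniform in $u$. Hence (A.5) holds uniformly on $\mathcal K$, with $Kf$ bounded above and away from zero. A single threshold for $\epsilon$ therefore serves for all $u\in\mathcal K$.
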